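# WHY DO KERNEL COLLISIONS PREVENT COORDINATE RECOVERY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reversible encoding of $d$ binary variables can mix them without raising the Fourier degree of a task family. Anonymous (2027) classified the selections of cumulative task families that exclude such encodings. We give a shorter, self-contained proof of the whole classification. It rests on one observation. The gap between the projection kernel at distance one and at distance $r$ is twice the number of characters that one explicit shear moves out of the task space. Every kernel collision therefore supplies its own counterexample. The proof needs no Krawtchouk polynomials, generating functions, induction, or separately verified counterexamples. The same observation extends the recovery criterion to all task families whose allowed interactions are closed under taking subsets.

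## 1 INTRODUCTION

A world model can store everything about its environment without storing the environment's own variables. Take a row of switches. A model may record the first switch and then, for each of the next few, record only whether it matches the first. No information is lost, but a task that used to read one switch may now have to read two entries. We call such an encoding a *shear*. A preference for low-order predictors recovers the true coordinates only if it penalizes every mixed encoding, shears included.

Zhang et al. (2025) proved recovery when tasks of every order are sampled, and conjectured that the first-order family can often be dropped. Anonymous (2027, Theorem 1) settled the question for all dimensions $d\ge3$ and all selections of cumulative families. Recovery holds exactly when the projection kernels of the families tell neighboring states from all other distinct pairs. Their proof lists the kernel collisions, enumerates the selections that fail, constructs two mixed encodings, and checks that each failing selection is covered by one of them. The kernels and the counterexamples are analyzed separately, and the two answers are found to agree.

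We show that these two analyses are the same count. Pair each character with its product by the first variable. A shear acts within the pairs, and the kernel cancels within the pairs. Both therefore see only the pairs that the degree cutoff splits.

**Contributions.**

❶ **Collisions are counterexamples.** One lemma shows that a kernel confuses distance $r$ with distance one exactly when the shear on $r$ variables preserves the task space.

❷ **A short proof of the complete classification.** Necessity of the kernel criterion becomes immediate, without knowing which selections fail. The entire proof is in Sections 4.1 and 4.2.

❸ **Recovery beyond cumulative families.** Because the argument does not list failures, it also applies when kernels are not functions of distance. This extension is not used in the main proof.

## 2 Related Work and Technical Background

**Task complexity and coordinate recovery.** The only earlier proof of the classification that we know is that of Anonymous (2027). We keep their idea of recovering adjacency from invariant kernels, and their comparison of two sets that differ in one index. Their two counterexamples are, up to renaming variables, the shears $T_d$ and $T_3$ below. Our addition is the identity linking the shear $T_r$ to the kernel at distance $r$. The table shows how the proof changes.

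| Step | Anonymous (2027) | This paper |
|---|---|---|
| Kernel values | Krawtchouk generating function (Lemma 2) | Pairing lemma |
| Counterexamples preserve the spaces | A degree count and two orthogonal-complement arguments (Proposition 1) | The same lemma |
| Every failure has a counterexample | Classify the failures, then match maps to cases (Appendix A.5) | A collision at $r$ gives $T_r$ |
| Condition on degrees | Full collision table and four-case enumeration (Lemma 1, Appendix A.6) | One odd degree and one degree at most $d-2$ |
| Adjacency determines coordinates | Normalization and induction (Lemma 3) | One distance identity |

**Pairing and Hamming symmetry.** Two of our devices are classical. Matching $S$ with $S\cup\{1\}$ is the usual sign-reversing involution for truncated alternating sums (Benjamin & Quinn, 2008). Reading a coordinate from the distances to the two ends of an edge goes back at least to Djoković (1973). De Winter & Korb (2016) study the related problem of bijections that preserve prescribed Hamming distances. None of our proofs relies on a result from these papers.

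**Symmetries of hierarchical models.** The spaces in Section 5 are the hierarchical log-linear models of statistics. Sei et al. (2009) determine the permutations preserving such a model when its maximal marginal tables have distinct sizes and at most one variable is binary. All our variables are binary, so that theorem does not apply.

## 3 Problem Setup

States are points of $\Omega_d=\{-1,1\}^d$, and an *encoding* is a bijection $T:\Omega_d\to\Omega_d$. The *signed coordinate permutations* $(Tx)_i=\varepsilon_i x_{\pi(i)}$ form a group $\mathcal G_d$. Write $\operatorname{dist}$ for Hamming distance. States at distance one are *neighbors*.

The characters $\chi_S(x)=\prod_{i\in S}x_i$, for $S\subseteq[d]$, are an orthonormal basis of the real functions on $\Omega_d$ under the uniform measure. The cumulative task space of degree $k$ and its projection kernel are

$$\mathcal F_{\le k}=\operatorname{span}\{\chi_S:|S|\le k\},\qquad K_k(x,y)=\sum_{|S|\le k}\chi_S(x)\chi_S(y).$$

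An encoding $T$ *preserves* a space $V$ if $\{f\circ T:f\in V\}=V$.

The kernel is a symmetric function of the signs $x_iy_i$, so it depends only on $r=\operatorname{dist}(x,y)$. Denote its value by $\kappa_k(r)$.

**Definition 1 (Edge separation; Anonymous, 2027).** *A set $A\subseteq\{1,\dots,d-1\}$ is edge-separating if no $r\in\{2,\dots,d\}$ satisfies $\kappa_k(r)=\kappa_k(1)$ for all $k\in A$.*

## 4 Identifiability of Latent Factors

### 4.1 Kernel Gaps and Shears

For $1\le r\le d$, define the shear

$$T_r(x)=(x_1,\;x_1x_2,\dots,x_1x_r,\;x_{r+1},\dots,x_d).$$

It is its own inverse, and it lies outside $\mathcal G_d$ when $r\ge2$. Call a set $S\subseteq\{2,\dots,d\}$ *$r$-odd* if $|S\cap\{2,\dots,r\}|$ is odd. Let $N_k(r)$ be the number of $r$-odd sets of size $k$.

**Lemma 1 (Pairing).** *Let $1\le k\le d-1$ and $1\le r\le d$.*

*(a) The shear $T_r$ preserves $\mathcal F_{\le k}$ if and only if $N_k(r)=0$.*

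*(b) $\kappa_k(1)-\kappa_k(r)=2N_k(r)$.*

*Proof.* Group the characters into pairs $\{\chi_S,\,x_1\chi_S\}$ with $S\subseteq\{2,\dots,d\}$. The space $\mathcal F_{\le k}$ contains both members if $|S|<k$, only $\chi_S$ if $|S|=k$, and neither if $|S|>k$.

(a) Composition with $T_r$ swaps the two members when $S$ is $r$-odd and fixes them otherwise. So it moves exactly $N_k(r)$ characters out of $\mathcal F_{\le k}$.

(b) The value $\kappa_k(r)$ is the sum of the characters in $\mathcal F_{\le k}$ at the state whose first $r$ coordinates are $-1$ and whose others are $1$. There $x_1=-1$, so complete pairs cancel. Each remaining $\chi_S$ has $|S|=k$, and it equals $-1$ exactly when $S$ is $r$-odd. Hence $\kappa_k(r)=\binom{d-1}{k}-2N_k(r)$, and $N_k(1)=0$. □

### 4.2 Classification of Identifying Task Families

**Theorem 1 (Anonymous, 2027, Theorem 1).** *For $d\ge3$ and $A\subseteq\{1,\dots,d-1\}$, these conditions are equivalent.*

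1. *Every encoding that preserves $\mathcal F_{\le k}$ for all $k\in A$ lies in $\mathcal G_d$.*
2. *$A$ is edge-separating.*
3. *Either $A$ contains an odd $k\le d-2$, or $d$ is even and $A$ contains both $d-1$ and an even $k\le d-2$.*

*In particular, $A=\{k\}$ satisfies (1) exactly when $k$ is odd and $k\le d-2$.*

*Proof.* **(1) ⇒ (2).** Suppose some $r\ge2$ has $\kappa_k(r)=\kappa_k(1)$ for all $k\in A$. By Lemma 1, the shear $T_r\notin\mathcal G_d$ preserves all the selected spaces.

**(2) ⇒ (1).** Let $T$ preserve the selected spaces, and let $k\in A$. The functions $\chi_S\circ T$ with $|S|\le k$ are another orthonormal basis of $\mathcal F_{\le k}$. An orthogonal change of basis does not alter the sum defining $K_k$, so $K_k(Tx,Ty)=K_k(x,y)$. By (2), distinct states $Tx,Ty$ are therefore neighbors exactly when $x,y$ are. Thus $T$ preserves shortest-path distance in the cube, which is Hamming distance.

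Fix $j$ and take neighbors $a,b$ that differ in coordinate $j$. Then $Ta,Tb$ differ in a single coordinate $i$, and for every $x$,

$$a_jx_j=\operatorname{dist}(x,b)-\operatorname{dist}(x,a)=\operatorname{dist}(Tx,Tb)-\operatorname{dist}(Tx,Ta)=(Ta)_i\,(Tx)_i. \tag{$*$}$$

So each of the $d$ variables appears, up to a fixed sign, among the $d$ coordinates of $T$. Hence $T\in\mathcal G_d$.

**(2) ⇔ (3).** Condition (3) says that *$A$ contains an odd degree and a degree at most $d-2$*. Indeed, either one degree does both jobs, or the odd degree is $d-1$ and the other is even. By Lemma 1(b), condition (2) says that for each $r\in\{2,\dots,d\}$ some $r$-odd set has its size in $A$.

Assume (2). A $d$-odd set has odd size. A $3$-odd set omits $2$ or $3$, so it has size at most $d-2$. This gives (3).

Assume (3). For $r=d$, take any subset of $\{2,\dots,d\}$ whose size is an odd member of $A$. For $2\le r<d$, take $k\in A$ with $k\le d-2$, and choose $k-1$ elements of $\{3,\dots,d-1\}$. Adding $2$ changes the parity of the intersection with $\{2,\dots,r\}$, while adding $d$ does not. One of the two resulting $k$-sets is $r$-odd. □

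### 4.3 Population Minimizers and Coordinate Recovery

The proof of the classification is complete. For convenience we recall how it applies to the learning objective. This reduction is due to Zhang et al. (2025) and Anonymous (2027).

Put $J_k(T)=\mathbb E_{f\sim\mu_k}\deg(f\circ T^{-1})$, where $\deg f$ is the least $m\ge0$ with $f\in\mathcal F_{\le m}$. The law $\mu_k$ is one of two kinds:

- an absolutely continuous law on $\mathcal F_{\le k}$;
- the uniform law on the set $\mathcal Q_k$ of $\mathcal Y$-valued members of $\mathcal F_{\le k}$, for a finite $\mathcal Y\subset\mathbb R$ with $|\mathcal Y|\ge2$.

**Corollary 1 (Anonymous, 2027, Corollary 1).** *Let $d\ge3$ and $p_0,\dots,p_d\ge0$. The set of minimizers of $\sum_kp_kJ_k$ is $\mathcal G_d$ if and only if $\{1\le k<d:p_k>0\}$ satisfies the conditions of Theorem 1.*

*Proof.* We claim that $J_k(T)\ge J_k(\mathrm{id})$, with equality exactly when $T$ preserves $\mathcal F_{\le k}$.

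For a continuous law, let $h$ be the largest degree in $W=\mathcal F_{\le k}\circ T^{-1}$. The functions of smaller degree lie in a proper subspace of $W$, so $J_k(T)=h$. Comparing dimensions gives $h\ge k$, with equality exactly when $W=\mathcal F_{\le k}$.

For the finite law, every $\mathcal Y$-valued function outside $\mathcal Q_k$ has larger degree than every function inside. So the equally large set $\mathcal Q_k\circ T^{-1}$ has larger mean degree unless it equals $\mathcal Q_k$. That equality is equivalent to preserving $\mathcal F_{\le k}$, because $\mathcal Q_k$ spans this space. Indeed, it contains a nonzero constant and the functions $\frac{u+v}{2}+\frac{u-v}{2}\chi_S$ for $|S|\le k$ and distinct $u,v\in\mathcal Y$.

The minimizers are therefore the encodings preserving every space of positive weight. All encodings preserve the spaces with $k=0,d$, and members of $\mathcal G_d$ preserve every $\mathcal F_{\le k}$. Theorem 1 now applies. □

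## 5 Recovery Beyond Cumulative Families

Call $\Delta\subseteq2^{[d]}$ *hierarchical* if it is closed under taking subsets, and put $V_\Delta=\operatorname{span}\{\chi_S:S\in\Delta\}$. Fix a collection $\mathcal D$ of hierarchical families. At two states that differ exactly on $Z\subseteq[d]$, the projection kernels of these spaces sum to

$$\kappa(Z)=\sum_{\Delta\in\mathcal D}\sum_{S\in\Delta}(-1)^{|S\cap Z|}.$$

For $i\in Z$, let $T_{i,Z}$ be the shear that multiplies $x_j$ by $x_i$ for each $j\in Z\setminus\{i\}$.

**Theorem 2 (Shears detect every failure).** *These conditions are equivalent.*

1. *Every encoding that preserves $V_\Delta$ for all $\Delta\in\mathcal D$ lies in $\mathcal G_d$.*
2. *No shear $T_{i,Z}$ with $|Z|\ge2$ preserves all these spaces.*
3. *$\kappa(Z)<\kappa(\{i\})$ whenever $i\in Z$ and $|Z|\ge2$.*

*Proof.* Clearly (1) implies (2). Next, pair $\chi_S$ with $x_i\chi_S$ for $i\notin S$. Since $\Delta$ is hierarchical, if just one member of a pair lies in $V_\Delta$, that member is $\chi_S$. Complete pairs cancel as in Lemma 1, so for $i\in Z$,

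$$\kappa(\{i\})-\kappa(Z)=2\,\#\{(\Delta,S):S\in\Delta\in\mathcal D,\ S\cup\{i\}\notin\Delta,\ |S\cap Z|\text{ odd}\}\ \ge\ 0. \tag{$**$}$$

The shear $T_{i,Z}$ swaps exactly the pairs with $|S\cap Z|$ odd. It therefore preserves all the spaces exactly when this count is zero, and (2) implies (3).

Assume (3), and give weight $\kappa(Z)$ to each pair of states differing exactly on $Z$. A *detour* for distinct $x,y$ is a sequence of states from $x$ to $y$ in which every step has strictly larger weight than the pair $x,y$. Non-neighbors have a detour by (3): flip the differing coordinates one at a time. Neighbors differing in coordinate $i$ have none. Some step must change that coordinate, and by $(**)$ its weight is at most $\kappa(\{i\})$.

The weights thus determine adjacency. An encoding that preserves the spaces preserves their kernels, hence adjacency, hence distance. By $(*)$ it lies in $\mathcal G_d$. □

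The detour test adapts the familiar cut and cycle rules for optimal spanning trees.

For an example, let $\Delta$ consist of the empty set, the vertices, and the edges of a graph $G$ on $[d]$. The count in $(**)$ vanishes exactly when $Z\setminus\{i\}$ is a union of components of $G-i$ and consists of neighbors of $i$. So $V_\Delta$ identifies coordinates if and only if no vertex $i$ is adjacent to every vertex of some component of $G-i$. Pairwise interactions around a cycle of length $d\ge4$ therefore identify coordinates, although the full quadratic family does not.

## 6 Conclusion

A kernel gap counts the characters that a shear moves past the degree cutoff. If the gaps at some distance $r\ge2$ all vanish, that shear is a counterexample. Otherwise the kernels determine adjacency, and adjacency determines coordinates. For cumulative families, the second outcome occurs exactly when the selection contains an odd degree and a degree at most $d-2$. We have not revisited the separate results of Anonymous (2027) on approximate recovery, finite data, or larger alphabets.

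## AI USE STATEMENT

An AI system produced the proofs and the text. No argument depends on machine computation.

## REFERENCES

Anonymous. When do world models recover latent factors? Under review at the *International Conference on Learning Representations*, 2027.

Arthur T. Benjamin and Jennifer J. Quinn. An alternate approach to alternating sums: A method to DIE for. *The College Mathematics Journal*, 39(3), 2008.

Stefaan De Winter and Mason Korb. Weak isometries of the Boolean cube. *Discrete Mathematics*, 339(2):877–885, 2016.

Dragomir Ž. Djoković. Distance-preserving subgraphs of hypercubes. *Journal of Combinatorial Theory, Series B*, 14(3):263–267, 1973.

Tomonari Sei, Satoshi Aoki, and Akimichi Takemura. Perturbation method for determining the group of invariance of hierarchical models. arXiv:0808.2725, 2009.

Tianren Zhang, Guanyu Chen, and Feng Chen. When do neural networks learn world models? In *Proceedings of the 42nd International Conference on Machine Learning*, PMLR 267, pp. 74639–74670, 2025.
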